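# Twice the Budget: Bicriteria Distributed Maximization of Non-Monotone Submodular Functions in One Round

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many items an algorithm must output to compete with the best $k$ items under a non-negative submodular function that need not be monotone. No efficient algorithm beats the ratio $1/2$, however many items it outputs. The best known algorithms reach $1/2-\epsilon$ with $O(k/\epsilon)$ items, on a single machine. We show that $2k$ items suffice for every $\epsilon>0$, and that they can be found in polynomial time in one distributed round, without duplicating data. The factor 2 is optimal: with $(2-\gamma)k$ items, the best one-round ratio is $1/2-\Theta(\gamma^2)$. We also show that a single machine reaches $1/2-\epsilon$ with $\lceil\beta_0k\rceil$ items, for an absolute constant $\beta_0<2$.

## 1 INTRODUCTION

A function $f:2^N\to\mathbb R_{\ge0}$ on a ground set of $n$ items is *submodular* if the marginal value $\Delta(e,S)=f(S\cup\{e\})-f(S)$ of an item $e\notin S$ never increases as $S$ grows. Such functions describe many selection tasks on large data sets. Cut functions and summarization objectives that penalize redundancy are submodular but not monotone. We access $f$ through value queries and write OPT for a best set of at most $k$ items.

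Epasto, Mirrokni and Zadimoghaddam [9] proposed to recover the value lost to the cardinality constraint, and to distribution, by outputting more than $k$ items. In one *round* of their model, the items are spread over machines, and each machine reports a few of them to a central machine. For monotone $f$ they obtain the ratio $1-\epsilon$ in $r$ rounds with $O(rk/\epsilon^{1/r})$ items. They also show that one round requires $\Omega(k/\epsilon)$ items.

They set non-monotone functions aside, because beating $1/2$ then takes exponentially many queries even without a constraint [10]. Their question remains, with $1/2$ in place of $1$: how many items and rounds are needed to do as well as if there were no constraint?

This was open even on a single machine. Crawford [8] reached $1/2-\epsilon$ with $O(k/\epsilon^2)$ items. Feldman and Kuhnle [11] reduced the size to $O(k/\epsilon)$, and Liu and Zhang [13] matched that size with fewer queries. For the version with item costs, Qi [17] asked whether the ratio $1/2$ is compatible with any constant loss in cost.

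| Result | Objective | Setting | Output size | Ratio |
|---|---|---|---|---|
| [9] | monotone | $r$ rounds | $O(rk/\epsilon^{1/r})$ | $1-\epsilon$ |
| [1] | general | one machine | $k$ | $0.464$ |
| [12] | general | one-pass stream | $k$ | $4/9-\epsilon$ |
| [8] | general | one machine | $O(k/\epsilon^2)$ | $1/2-\epsilon$ |
| [11, 13] | general | one machine | $O(k/\epsilon)$ | $1/2-\epsilon$ |
| Theorem 2.2 | general | 1 round | $2k$ | $1/2-\epsilon$ |
| Theorem 3.1 (hardness) | general | 1 round | $(2-\gamma)k$ | $<1/2-\gamma^2/100$ |
| Theorem 2.5 | general | one machine | $\lceil\beta_0k\rceil$, $\beta_0<2$ | $1/2-\epsilon$ |

Table 1: Earlier bounds and the bounds proved here.

**Our Contributions.** We show that the output size need not grow as $\epsilon\to0$, and we determine the exact constant for one round. For $1\le\beta\le2$, our one-round algorithm outputs $\beta k$ items with ratio $\alpha(\beta)-\epsilon$, where
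$$\alpha(\beta)=\frac{4\beta}{(2+\beta)^2}=\frac12-\frac{(2-\beta)^2}{2(2+\beta)^2}.$$
Our hardness result shows that a loss of order $(2-\beta)^2$ is unavoidable. It holds even if items are replicated freely and the distributed machines have unlimited computing power. Hence, for large $k$, the output size needed for the ratio $1/2-\epsilon$ in one round is
$$\big(2-\Theta(\sqrt\epsilon)\big)\,k .$$
For feasible outputs ($\beta=1$), the best one-round ratio lies between $4/9$ and $0.457$. This is below the ratio known on a single machine.

On a single machine, the same method reaches $1/2-\epsilon$ for any matroid with a union of two independent sets. It also answers Qi's question, up to $\epsilon$, with the constant 2. Finally, we prove a stability inequality for the double greedy argument and use it to go below $2k$ items on a single machine. So one round provably needs more items than centralized computation.

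### 1.1 Related Work.

Random partitions were analyzed by Mirrokni and Zadimoghaddam [14] and Barbosa et al. [4, 5], who obtained constant ratios for non-monotone functions as well. We use their observation that an item rejected by greedy does not affect its run. Taking several disjoint greedy solutions to control non-monotonicity is also an established idea [3, 8, 11]. In particular, Feldman and Kuhnle pair a greedy set of size $2k$ with the $f(\emptyset)/4$ term in the guarantee of double greedy [6]. We use the same pairing. Their output has size $O(k/\epsilon)$ because it may contain all the greedy solutions.

Our central machine combines a linear comparison inequality with online gradient ascent [19], following the scheme of Pedramfar and Aggarwal [16]. Aggarwal and Lu [2] obtained $4/9$ for feasible solutions in this way, and Aggarwal and Du [1] improved the ratio to $2\sqrt3-3$. At $\beta=1$ our Lemma 2.1 gives the same $4/9$, and we claim no novelty for that case.

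Hajiaghayi, Mittal and Monemizadeh [12] showed that $4/9$ is optimal for feasible solutions in adversarial streams. They pass from monotone to non-monotone ratios through the map $s\mapsto4s(1-s)/(2-s)^2$, whose value at $s=\beta/(1+\beta)$ is $\alpha(\beta)$. Their lower bounds and ours both use a hidden cut, which goes back to [10]. Our instance combines the decoy items of [9] with the construction of Oveis Gharan and Vondrák [15], in which the cut is made cheap as in [17].

## 2 ALGORITHM ONEROUND

The multilinear extension $F(x)$ is the expected value of a set containing each item $i$ independently with probability $x_i$. Products, inequalities and maxima ($\vee$) of vectors are taken coordinatewise. We use two standard facts [7].

- If $x\le y$, then $\nabla F(x)\ge\nabla F(y)$. In particular, $F$ is concave along non-negative directions.
- If $\|x\|_1\le K$ for an integer $K$, randomized pipage rounding finds a set of at most $K$ items with expected value at least $F(x)$.

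Let $\kappa$ be the largest value of a set with at most one item. Then $\kappa\le f(\mathrm{OPT})$, and $f\le n\kappa$ by subadditivity.

Fix an integer output size $K\in[k,2k]$, and put $\beta=K/k$ and $\ell=\lceil2/\epsilon\rceil$. The *chains* of a set $X$ are $\ell$ disjoint sequences built one after another. Each chain starts empty and repeatedly takes the unused item of $X$ with the largest marginal value to that chain, with ties broken in a fixed order. It stops after $K$ items, or when no unused item has positive marginal value.

We say that $X$ *accepts* an item $e$ if $e$ lies in a chain of $X\cup\{e\}$. The *prefix of mean length $t$* of a chain consists of its first $\lfloor t\rfloor$ items and, with probability $t-\lfloor t\rfloor$, the next one. Positions beyond the end of the chain are ignored.

**Algorithm 1: OneRound**

1. Put each item into one of $m\ell$ cells, uniformly and independently. Give $\ell$ cells to each of the $m$ machines. Let $X_0$ be the first cell of machine 1.
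2. Each machine marks those of its items that at least one of its cells accepts. It sends the marked items if there are at most $\ell^4K$ of them. Machine 1 always sends the chains of $X_0$. Let $W$ be the set of items sent.
3. For each $1\le j\le\ell$ and $0\le i\le k$, the central machine does the following.
   - Let $G$ be the prefix of mean length $\beta i$ of chain $j$ of $X_0$. Put $x=\mathbb E[\mathbf 1_G]$ and $f_{j,i}(S)=\mathbb E[f(G\cup S)]$.
   - Run Ascent on $f_{j,i}$ with $P=\{p\in[0,1]^W:\|p\|_1\le k-i\}$, obtaining $z$.
   - Round $x+z-xz$ to a set of at most $K$ items.
4. Return the best set found.

**Algorithm 2: Ascent**

Input: a submodular $f$ with values in $[0,B]$, a closed convex set $P\subseteq[0,1]^N$, a number $\beta>0$, and an iteration count $\tau$.

1. Start at any $p\in P$, and repeat the following $\tau$ times.
   - Record the vector $z$ with $z_i=\beta p_i/(1+\beta p_i)$.
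   - Number the items in non-decreasing order of $z_i\big(1+4(1-p_i)/\beta\big)$.
   - Sample a set $R$ containing each $i$ independently with probability $z_i$. Let $R_{<i}=\{j\in R:j<i\}$.
   - Put $\hat g_i=(1-z_i)\Delta(i,R_{<i})+z_i\Delta(i,R_{<i}\cup\{i+1,\dots,n\})$.
   - Replace $p$ by the Euclidean projection of $p+\hat g/(B\sqrt\tau)$ onto $P$. (If $B=0$, leave $p$ unchanged.)
2. Return one of the recorded vectors, uniformly at random.

Algorithm 1 calls Ascent with $\tau=\lceil16n^4/\epsilon^2\rceil$ and $B=n\kappa$, where $\kappa$ is computed for $f$ restricted to $W$.

### 2.1 Analysis

The analysis rests on the following guarantee. Its term $f(\emptyset)/\beta$ will pay for the optimal items that the machines reject.

**Lemma 2.1.** *Ascent returns a vector $z$ with $z\le\beta p$ for some $p\in P$. For every set $O$ with $\mathbf 1_O\in P$,*
$$\mathbb E[F(z)]\ge\alpha(\beta)\Big(f(O)+\frac{f(\emptyset)}\beta\Big)-\frac{nB}{\sqrt\tau}.$$

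We first derive the main theorem from this lemma.

**Theorem 2.2.** *Let $f$ be non-negative and submodular. OneRound runs in time polynomial in $n$, $m$ and $1/\epsilon$, and each machine sends $O(k/\epsilon^4)$ items. The output has at most $\beta k$ items and expected value at least $(\alpha(\beta)-\epsilon)f(\mathrm{OPT})$. In particular, $2k$ items give the ratio $1/2-\epsilon$.*

With $m=\lceil\sqrt{n/k}\rceil$, every machine, including the central one, holds $O_\epsilon(\sqrt{nk})$ items with high probability.

*Proof.* The bounds on time and communication are immediate. Each rounded vector has norm at most $\beta i+\beta(k-i)=K$. Since $G$ has at most one random item, $F(x+z-xz)$ equals the multilinear extension of $f_{j,i}$ at $z$.

Split OPT into three sets:

- $O_0$, the items that $X_0$ accepts and that are not in $W$;
- $O_1$, the items that $X_0$ accepts and that are in $W$;
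- $O_2$, the items that $X_0$ does not accept.

*Few items fall in $O_0$.* Fix $e\in\mathrm{OPT}$ and condition on its cell. Whether a cell $X$ accepts $e$ depends only on $X\setminus\{e\}$, and these sets are exchangeable.

Suppose that $X_0$ accepts $e$ but $e$ is unmarked. Then $e$ is not on machine 1. Moreover, among $X_0$ and the $\ell$ cells of the machine holding $e$, only $X_0$ accepts $e$. By symmetry this has probability at most $1/(\ell+1)$.

Next, condition on the set $T$ held by a machine. For a cell $X$ of this machine and an item $e'\in T$,
$$\Pr[X\text{ accepts }e']=\ell\cdot\Pr[e'\text{ lies in a chain of }X].$$
The chains of $X$ contain at most $\ell K$ items. Summing over items and cells, the machine marks at most $\ell^3K$ items in expectation. By Markov's inequality it exceeds its limit with probability at most $1/\ell$, whatever $T$ is. Hence $\Pr[e\in O_0]\le2/\ell$.

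Order OPT arbitrarily, and let $w_e$ be the marginal value of $e$ to its predecessors. Submodularity and optimality give $w_e\ge\Delta(e,\mathrm{OPT}\setminus\{e\})\ge0$. The set $O'=O_1\cup O_2$ satisfies $f(O')\ge f(\emptyset)+\sum_{e\in O'}w_e$. Therefore
$$\mathbb E[f(O')]\ge(1-2/\ell)f(\mathrm{OPT}).\tag{1}$$

*A prefix pays for $O_2$.* Fix the partition, and let $i=|O_2|$ and $t=\beta i$. We claim that for every $j$,
$$f_{j,i}(O_1)+f_{j,i}(\emptyset)/\beta\ge f_{j,i}(O').\tag{2}$$
This is clear if $i=0$. Otherwise, let $\gamma_1\ge\dots\ge\gamma_K\ge0$ be the successive gains of chain $j$, padded with zeros. Then $f_{j,i}(\emptyset)\ge t\gamma_{\lceil t\rceil}$.

For $e\in O_2$, the chains of $X_0\cup\{e\}$ are those of $X_0$, and $e$ is available at every step but never chosen. The prefix $G$ contains the first $\lceil t\rceil-1$ positions of the chain, so $\Delta(e,G)\le\gamma_{\lceil t\rceil}$. By submodularity,
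$$f_{j,i}(O')-f_{j,i}(O_1)\le i\gamma_{\lceil t\rceil}\le f_{j,i}(\emptyset)/\beta,$$
which is (2).

*The prefixes do little harm.* For disjoint sets $G_1,\dots,G_\ell$, submodularity and non-negativity give
$$\sum_j\big(f(G_j\cup O')-f(O')\big)\ge f\Big(O'\cup\bigcup_jG_j\Big)-f(O')\ge-f(O').$$
So the average of $f_{j,i}(O')$ over $j$ is at least $(1-1/\ell)f(O')$.

Since $|O_1|\le k-i$, Lemma 2.1 applies to $f_{j,i}$ with $O=O_1$. Its error term is at most $\epsilon f(\mathrm{OPT})/4$. Average over $j$, and use (2) and then (1). The expected ratio is at least $\alpha(\beta)(1-3/\ell)-\epsilon/4\ge\alpha(\beta)-\epsilon$. □

It remains to prove Lemma 2.1. Think of $p$ as a guess for $o=\mathbf 1_O$. We show that $z$ is good up to an error that is linear in $o-p$, and gradient ascent makes this error small on average.

For fixed $f$ and $p$, and quantities $\Gamma,\Gamma'$ that may depend on $O$, write $\Gamma\succeq\Gamma'$ if there is a vector $g$, independent of $O$, such that
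$$\Gamma\ge\Gamma'-\langle g,o-p\rangle\qquad\text{for all }O\subseteq N.$$
Such relations can be added and multiplied by non-negative constants.

The next lemma allows a set $C$ of items to be left undecided. We need $C\ne\emptyset$ only in Section 2.2. For a partition $N=A\cup C$, we write the argument of $F$ as a pair of vectors indexed by $A$ and $C$.

**Lemma 2.3.** *Let $s,\theta>0$ and $p\in[0,1]^N$, and suppose that $p_i(1-p_i)\le\theta$ for all $i\in A$. Put $z_i=sp_i/(1+sp_i)$ for $i\in A$. Then*
$$F(z,o_C)+\frac1s\big(F(z,\mathbf 0)-f(\emptyset)\big)+s\theta\,F(z,\mathbf 1)\succeq f(O).$$

*Proof.* Let $h_i=z_i+z_i(1-p_i)/(s\theta)$. Since $z_i=sp_i(1-z_i)$, we have $0\le h_i\le z_i+(1-z_i)=1$. Number $A$ as $1,\dots,|A|$ in non-decreasing order of $h_i$, and let $R\subseteq A$ be sampled according to $z$. For $T\subseteq N$, define
$$c_i(T)=\mathbb E\big[\Delta\big(i,R_{<i}\cup(T\setminus\{1,\dots,i\})\big)\big],\qquad a_i=c_i(\emptyset),\qquad b_i=c_i(N).$$
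Submodularity gives $b_i\le c_i(T)\le a_i$. Changing $T\cap A$ into $R$ one item at a time yields
$$F(z,\mathbf 1_{T\cap C})-f(T)=\sum_{i\in A}\big(z_i-\mathbf 1_T(i)\big)c_i(T).\tag{3}$$
Taking $T=O$ and $T=\emptyset$, we obtain
$$F(z,o_C)-f(O)\ge\sum_i\big(z_i(1-o_i)b_i-(1-z_i)o_ia_i\big),\tag{4}$$
$$\frac1s\big(F(z,\mathbf 0)-f(\emptyset)\big)=\sum_i(1-z_i)p_ia_i.\tag{5}$$

Now take $T=C\cup\{i\in A:h_i\ge\xi\}$, with $\xi$ uniform in $[0,1]$. If $i\in T\cap A$, all later items are in $T$, so $c_i(T)=b_i$. If $i\notin T$, its term in (3) is at least $z_ib_i$. Using $f(T)\ge0$ and averaging over $\xi$ gives $F(z,\mathbf 1)\ge\sum_i(z_i-h_i)b_i$, that is,
$$s\theta\,F(z,\mathbf 1)\ge-\sum_iz_i(1-p_i)b_i.\tag{6}$$
The sum of (4), (5) and (6) is the claim, with $g_i=(1-z_i)a_i+z_ib_i$ on $A$ and $g_i=0$ on $C$. □

**Proof of Lemma 2.1.** The bound $z\le\beta p$ is immediate. Apply Lemma 2.3 with $C=\emptyset$, $s=\beta$ and $\theta=1/4$. Since $1+1/\beta+\beta/4=1/\alpha(\beta)$, every iteration satisfies
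$$F(z)\ge\alpha(\beta)\big(f(O)+f(\emptyset)/\beta-\langle g,o-p\rangle\big),\qquad g=\mathbb E[\hat g\mid p].$$
Let $\eta=1/(B\sqrt\tau)$, and let $p'$ be the next iterate. We have $|\hat g_i|\le B$, and projection does not increase the distance to $o\in P$. Hence
$$\|p'-o\|^2\le\|p-o\|^2-2\eta\langle\hat g,o-p\rangle+\eta^2nB^2.$$
Summing over the iterations shows that the average of $\langle\hat g,o-p\rangle$ is at most $n/(2\eta\tau)+\eta nB^2/2=nB/\sqrt\tau$. Taking expectations proves the lemma. □

Since $P$ is arbitrary, the lemma also applies beyond cardinality constraints.

**Corollary 2.4.** *For non-negative submodular $f$, a single machine can find each of the following in time polynomial in $n$ and $1/\epsilon$.*

*(a) Given a matroid, a union $S$ of two independent sets such that $\mathbb E[f(S)]\ge(1/2-\epsilon)f(O)$ for every independent set $O$.*

*(b) Given additive costs $c\ge0$, a set $S$ such that $\mathbb E[f(S)-c(S)]\ge(1-\epsilon)\max_O\big(f(O)/2-2c(O)\big)$.*

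*Proof.* For (a), delete loops and run Ascent on the matroid polytope $P$ with $\beta=2$ and $B=n\kappa$. Then $z/2\in P$. By [11, Lemma 2.4], such a vector can be rounded to a set $S$ with $\mathbb E[f(S)]\ge F(z)$ and $\mathbf 1_S/2\in P$. By the matroid union theorem, $S$ is a union of two independent sets.

For (b), delete the items with $\Delta(i,\emptyset)\le4c_i$, which does not change the maximum $V$ on the right. Now $c_i\le\kappa/4$, and some set of at most one item has $f-c\ge3\kappa/4$. With $\beta=2$, we have
$$F(z)-\langle c,z\rangle\ge f(O)/2-2c(O)-\langle g/2-2c,\,o-p\rangle.$$
Run the ascent on $[0,1]^N$ along $\hat g/2-2c$ and round independently. For polynomial $\tau$, this gives expected value at least $V-3\epsilon\kappa/4$. The better of this set and the small set above has expected value at least $V/(1+\epsilon)$. □

### 2.2 Improving the Solution Size on a Single Machine

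Section 3 shows that the factor 2 cannot be lowered in one round. With access to all the items, it can.

**Theorem 2.5.** *There is an absolute constant $\beta_0<2$ with the following property. For every non-negative submodular $f$ and every $\epsilon>0$, a single machine can find at most $\lceil\beta_0k\rceil$ items with expected value at least $(1/2-\epsilon)f(\mathrm{OPT})$, in time polynomial in $n$ and $1/\epsilon$.*

The map $2p/(1+2p)$ uses the full factor 2 only near $p=0$. We will spend part of the budget for such items after the items with $p_i$ near $1/2$ are in place. The ratio $1/2$ leaves no room for loss, so we need to know that double greedy has slack whenever this later step fails. The relevant quantity is
$$\nu(t)=F(o\vee t\mathbf 1)-(1-t)f(O)-tF(\mathbf 1).$$
It is concave and vanishes at $0$ and $1$, so it is non-negative. The point $\frac14+\frac p2$ below is Trevisan's rounding for directed cuts [18].

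**Lemma 2.6.** *There is an absolute constant $c_0>0$ such that for every submodular $f$ and every $p\in[0,1]^N$,*
$$4F\big(\tfrac14\mathbf 1+\tfrac12p\big)\succeq F(\mathbf 0)+2f(O)+F(\mathbf 1)+c_0\,\nu(0.7).$$

**Proof of Theorem 2.5.** Fix a rational $\lambda>0$ such that $\rho=\lambda/(1+\lambda)$ is at most $\min\{c_0/4,1/12\}$. Put $s=2-1.2\rho$ and $\beta_0=s+\lambda$. Since $\lambda\le1/11$, we have $3/2<\beta_0<2$.

Given $p$, let $C=\{i:1/4\le p_i\le3/4\}$ and $A=N\setminus C$. Define
$$\zeta_i=\frac14+\frac{p_i}2\quad(i\in C),\qquad z_i=\frac{sp_i}{1+sp_i},\quad z_i'=\frac{z_i+\lambda p_i}{1+\lambda p_i}\quad(i\in A).$$
Then $(z',\zeta)\le\beta_0p$ and $z'-z=\lambda p_A(1-z')$. All coordinates of $(z',\zeta)$ are at most $0.7$, because $1-z_i'\ge1/((1+s)(1+\lambda))\ge0.3$.

Write $v=F(z,\zeta)$ and $v'=F(z',\zeta)$. We show that $v'\succeq f(O)/2$. Let $\bar o=o_C\vee0.7\cdot\mathbf 1$, and put
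$$F_0=F(z,\mathbf 0),\quad F_1=F(z,\mathbf 1),\quad F_O=F(z,o_C),\quad \nu=F(z,\bar o)-0.3F_O-0.7F_1\ge0.$$
Lemma 2.3 with $\theta=3/16$, and Lemma 2.6 applied to $F(z,\cdot)$, give
$$F_0\succeq s\big(f(O)-F_O\big)-\tfrac34F_1,\qquad 4v\succeq F_0+2F_O+F_1+c_0\nu.\tag{7}$$

The point $(o_A\vee z',\bar o)$ has the form $o+q$ with $0\le q\le0.7(1-o)$. By concavity along $q$ and non-negativity, its value is at least $0.3f(O)$. Since $\zeta\le\bar o$, it follows that
$$0.3f(O)\le F(z',\bar o)+\big\langle o_A(1-z'),\nabla_AF(z',\zeta)\big\rangle.$$
The first term is at most $F(z,\bar o)+v'-v$, again because $\zeta\le\bar o$. In the second term, replace $o_A$ by $p_A$, which incurs an error linear in $o-p$. The term becomes $\langle z'-z,\nabla_AF(z',\zeta)\rangle/\lambda$, and this is at most $(v'-v)/\lambda$ by concavity. Thus
$$v'-v\succeq\rho\big(0.3(f(O)-F_O)-0.7F_1-\nu\big).\tag{8}$$
Combining (7) and (8), and using $s+1.2\rho=2$, we get
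$$4v'\succeq2f(O)+\big(\tfrac14-2.8\rho\big)F_1+(c_0-4\rho)\nu\ge2f(O).$$

The vector $g$ behind this relation is a sum and integral of partial derivatives of $F$, with bounded coefficients, at points determined by $p$. (The proof of Lemma 2.6 gives its contribution explicitly.) Sampling the integration variable and the random sets gives an unbiased estimate of $g$ with entries $O(n\kappa)$. That proof uses the solution of one fixed, regular differential equation. Approximating it to inverse polynomial accuracy adds a bias that can be absorbed in $\epsilon$.

Now run the ascent from the proof of Lemma 2.1 with this estimate on $\{p\in[0,1]^N:\|p\|_1\le k\}$. Round the vector $(z',\zeta)$ of a random iteration. □

**Proof of Lemma 2.6.** We follow a shrinking box, as in double greedy, but let the weights of the potential vary with time.

*The potential.* Let $x(t)\le y(t)$ be paths in $[0,1]^N$ with $\dot x\ge0\ge\dot y$. Put $d=y-x$ and $w=x+od$. Let $L(t),M(t),H(t)\ge0$ be scalars with $\mu=\dot L+\dot M+\dot H\ge0$, and define
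$$\Psi=LF(x)+MF(w)+HF(y).$$
Let $a=\nabla F(x)$ and $b=\nabla F(y)$. Let $a'$ and $b'$ be the averages of $\nabla F$ over the segments $[x,w]$ and $[w,y]$. Then $a\ge a'\ge\nabla F(w)\ge b'\ge b$, and
$$F(w)-F(x)=\langle od,a'\rangle,\qquad F(y)-F(w)=\langle(1-o)d,b'\rangle,$$
$$F(o\vee x)-F(w)\le\langle o(1-y),a'\rangle,\qquad \tfrac{\mathrm d}{\mathrm dt}F(w)\ge\langle o\dot y,a'\rangle+\langle(1-o)\dot x,b'\rangle.$$
Put $U=\dot Ld-M\dot y+\mu(1-y)$ and $V=\dot Hd+M\dot x$. Substitution gives
$$\dot\Psi-\mu F(o\vee x)\ge L\langle\dot x,a\rangle+H\langle\dot y,b\rangle-\langle oU,a'\rangle+\langle(1-o)V,b'\rangle.$$
Suppose that
$$U\ge0,\qquad V\ge0,\qquad \sigma:=L\dot x-pU=-H\dot y-(1-p)V\ge0.\tag{9}$$
Then we may replace $a'$ by $a$ and $b'$ by $b$, and the right side becomes $\langle\sigma,a-b\rangle-\langle Ua+Vb,o-p\rangle$. Hence
$$\dot\Psi\succeq\mu F(o\vee x),\quad\text{with }g=Ua+Vb.\tag{10}$$
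Let $J=Lx+M(x+pd)+Hy$. Differentiating $J$ shows that the equality in (9) is equivalent to
$$\dot J=\mu\big(x+p(1-x)\big).\tag{11}$$
These conditions are coordinatewise, so from now on we treat $p$ as a number in $[0,1]$.

*First phase.* For $0\le t\le1/5$, take $x=t$. For a small constant $c\ge0$, let
$$\omega(t)=2-c\int_t^{1/5}(1-r)\,dr,\qquad \eta(t)=1-c\int_t^{1/5}r\,dr.$$
Given a function $Y(t)$ close to $1-t$ with $Y(0)=1$, define $L,M,H$ by
$$L+M+H=1+\omega+\eta,\qquad Lt+M\tfrac{t+Y}2+HY=\tfrac\omega2+\eta,\qquad Lt^2+MtY+HY^2=\eta.\tag{12}$$
This system is nonsingular because $Y\ne t$. Define $y(t,p)$ by the linear equation $J=\omega p+\eta$. Then $\mu=c$, equation (11) holds, and $y(t,1/2)=Y$. At $t=0$ we have $(L,M,H)=(1,\omega(0),\eta(0))$ and $y=1$.

Differentiating the last equation of (12) gives $t(2L-U)+Y(2H\dot Y+V)=0$ at $p=1/2$. This says $2(t-Y)\sigma=0$, so $\sigma(t,1/2)=0$ for every choice of $Y$. We choose $Y$ so that also
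$$\partial_p\sigma(t,1/2)=0.\tag{13}$$
The left side of (13) is affine in $\dot Y$, with coefficients rational in $(t,Y,c)$. We compute it for $c=0$. In that case (12) has the solution
$$(L,M,H)=(l^2,2lh,h^2),\qquad l=\frac{2Y-1}{Y-t},\quad h=\frac{1-2t}{Y-t},\quad l+h=2.\tag{14}$$
Since $\dot l+\dot h=0$, we have $hU+lV=2lh(l-h\dot y)$. Adding $h$ times the first expression for $\sigma$ to $l$ times the second gives $2\sigma=(p-\frac12)(lV-hU)$. At $p=1/2$, the equation $\sigma=0$ gives $U=2l^2$ and $V=-2h^2\dot Y$. Therefore
$$\partial_p\sigma(t,1/2)=-lh(l+h\dot Y).$$

So for $c=0$, the function $Y=1-t$ solves (13), with $l=h=1$, and the coefficient of $\dot Y$ along it is $-1$. Near this solution, (13) is a regular differential equation. By continuous dependence on parameters, for small $c$ it has a solution on $[0,1/5]$ with $Y(0)=1$. Moreover, $(Y,\dot Y)\to(1-t,-1)$ uniformly as $c\to0$. In the limit,
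$$(L,M,H)=(1,2,1),\quad y=1-t\,\frac{3-2p}{1+2p},\quad U=2\,\frac{3-2p}{1+2p},\quad V=2,\quad \sigma=\frac{(1-2p)^2}{1+2p}.$$

Here $L,M,H,U,V,y-t,-\dot y$ and $\partial_p^2\sigma=32/(1+2p)^3$ are strictly positive on $[0,1/5]\times[0,1]$. Each is a continuous function of $(t,p,Y,\dot Y,c)$, so they stay positive for some fixed rational $c>0$. For this $c$, the function $\sigma$ is convex in $p$ with a double zero at $1/2$. Hence $\sigma\ge0$, and (9) holds.

*Second phase.* At $t=1/5$ we have $\omega=2$ and $\eta=1$, so the weights have the form (14). In particular $L+M+H=4$, $M^2=4LH$ and $J=1+2p$.

Freeze the weights, and move $x$ and $y$ linearly, in unit time, to $J/4=\frac14+\frac p2$. Then $J$ is constant, so (11) holds with $\mu=0$. If $d_1$ is the value of $d$ at the start of this phase, then
$$\dot x=\tfrac14d_1(H+Mp),\qquad-\dot y=\tfrac14d_1\big(L+M(1-p)\big),\qquad\sigma=\tfrac14d_1\big(LH-M^2p(1-p)\big)\ge0.$$
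Also $U=-M\dot y\ge0$ and $V=M\dot x\ge0$, so (9) holds again.

Integrating (10) over both phases gives
$$4F\big(\tfrac14\mathbf 1+\tfrac12p\big)\succeq\Psi(0)+c\int_0^{1/5}F(o\vee t\mathbf 1)\,dt=F(\mathbf 0)+2f(O)+F(\mathbf 1)+c\int_0^{1/5}\nu(t)\,dt.$$
By concavity, $\nu(t)\ge t\,\nu(0.7)$ on $[0,1/5]$. So $c_0=c/50$ works. □

## 3 HARDNESS RESULTS

We consider one-round algorithms of the following form.

1. Without querying $f$, the algorithm assigns a set of items to each machine. The sets may be random and may overlap.
2. Each machine may query every subset of its own set. It then sends some of its items, together with an arbitrary message.
3. The central machine queries subsets of the items it received, and outputs one such subset.

The *capacity* is the largest number of items held by any machine, including the central one.

**Theorem 3.1.** *Fix $\beta\ge1$, $d\in(0,1)$ and $\epsilon>0$. There is $c>0$ such that the following holds for all large $k$ and all $n\ge2k$. Consider a randomized one-round algorithm with capacity at most $cn/k$, at most $e^{ck}$ machines, at most $e^{ck}$ central queries, and output size at most $\beta k$. On some non-negative submodular function, its expected ratio is at most $\rho+\epsilon$, where*
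$$\rho=\frac{(1-de^{-\beta d/2})^2}{2(1-d)\,e^{-\beta d/2}}.$$
*For $\beta=2-\gamma$ with $0<\gamma\le1$, the choice $d=\gamma/12$ gives $\rho<1/2-\gamma^2/100$. For $\beta=1$, the choice $d=1/3$ gives $\rho<0.457$.*

For $n=k^4$, for example, the theorem covers all polynomial-time algorithms with capacity $O(\sqrt{nk})$.

In the instance, most of the optimal value comes from a small hidden cut, of which the central machine can collect only half. The rest comes from items that look like decoys to any machine holding little of the cut. When half of the cut items are selected, a decoy is worth about a quarter of what a true item contributes to the optimum. So two decoys are needed to recover half of that contribution.

*Proof.* Let $\delta>0$ be a small constant, $q=\lceil\delta k\rceil$ and $k'=k-q$. Partition $N$ uniformly at random into sets $X,Y,Z,D$ with $|X|=|Y|=q$ and $|Z|=k'$. For $S\subseteq N$, put
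$$x=\frac{|S\cap X|}q,\qquad y=\frac{|S\cap Y|}q,\qquad u=\frac{|S\cap Z|}{k'},\qquad s=\frac{|S\cap D|}{k'}.$$
Let $j_0=d(2-\delta)+\frac{1-d}2(2-\delta)^2$ and $\lambda=d(1-\delta)/j_0$, so that $\lambda\to d/2$ as $\delta\to0$. Define
$$v=2-\max\{x+y,\delta\},\qquad r=\operatorname{sgn}(x-y)\max\{|x-y|-\delta,0\},\qquad \chi(u)=d\int_0^ue^{-\lambda\min\{t,\delta\}}\,\mathrm dt,$$
$$J=dv+\tfrac{1-d}2(v^2-r^2)-\big(1-\max\{x,\delta\}\big)\chi(u),$$
$$f(S)=\Phi(x,y,u,s)=v+\min\{x+y,\delta\}-e^{-\lambda s}J.$$

*Non-negativity.* We have $|r|\le v\le2$, $v\ge1-\max\{x,\delta\}$ and $0\le\chi\le d$. Hence $0\le J\le v$, and so $0\le f\le2$.

*Submodularity.* The function $\Phi$ is continuous and piecewise smooth. It suffices to show that each partial derivative is non-increasing in all four variables.

Where $x+y<\delta$, the function $J$ does not depend on $x$ or $y$, and $\partial_x\Phi=\partial_y\Phi=1$. Where $x+y>\delta$,
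$$-\partial_xJ=d-\mathbf 1[x>\delta]\,\chi(u)+(1-d)(v+r),\qquad-\partial_yJ=d+(1-d)(v-r).$$
In this region $0\le v\pm r\le2$, because $|r|\le\min\{x+y,2-x-y\}$. Also $v\pm r$ is non-increasing in $x$ and $y$, because $r$ is a 1-Lipschitz function of $x-y$. So both displayed expressions lie in $[0,2]$ and are non-increasing.

It follows that $\partial_x\Phi=-1+e^{-\lambda s}(-\partial_xJ)$ is non-increasing and at most $1$ in this region. It is therefore non-increasing everywhere, and the same holds for $\partial_y\Phi$. The formulas also show that $J$ is non-increasing. Thus
$$\partial_s\Phi=\lambda e^{-\lambda s}J\qquad\text{and}\qquad\partial_u\Phi=e^{-\lambda s}\big(1-\max\{x,\delta\}\big)\chi'(u)$$
are products of non-negative, non-increasing factors. So $f$ is submodular.

*The optimum.* The set $Y\cup Z$ has $k$ items. It has $v=1$, $|r|=1-\delta$ and $\chi(1)=d-O(\delta)$, so $J=O(\delta)$. Hence $f(\mathrm{OPT})\ge1-O(\delta)$.

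*What the algorithm sees.* If $x+y\le\delta$ and $u\le\delta$, our choice of $\lambda$ gives $J=j_0e^{-\lambda u}$, and
$$f(S)=2-\delta+(x+y)-j_0e^{-\lambda(s+u)}.\tag{15}$$
If $u=0$ and $|x-y|\le\delta$, then
$$f(S)=v+\min\{x+y,\delta\}-e^{-\lambda(s+u)}\big(dv+\tfrac{1-d}2v^2\big).\tag{16}$$
Both right sides depend on the partition only through $X\cup Y$.

Fix the random bits of the algorithm. Consider an ideal execution in which the distributed machines are answered by (15) and the central machine by (16). Truncate this execution if it would exceed a resource bound. Given $X\cup Y$, its received set $W$, its central queries and its output are all fixed. We exclude three events.

1. *Some distributed machine holds more than $\delta q$ items of $X\cup Y\cup Z$.* A given machine holds at least $j$ such items with probability at most $\binom{2k}j(c/k)^j\le(2c)^j$. So this event has probability at most $e^{ck}(2c)^{\delta^2k}$.
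2. *The ideal set $W$ meets $Z$.* Given $X\cup Y$, the set $Z$ is uniform among the remaining items. So this event has probability at most $k|W|/(n-2q)\le2c$.
3. *An ideal central query, or the ideal output, has $|x-y|>\delta$.* Given $X\cup Y$, the set $X$ is a uniform half of it. By Hoeffding's inequality for sampling without replacement, this event has probability at most $2(e^{ck}+1)e^{-\delta^2q/2}$.

For $c$ small in terms of $\delta$, the total probability is at most $2c+o(1)$ as $k\to\infty$. Outside these events every ideal answer is correct, so the real and ideal executions coincide.

*The value of the output.* In that case the output satisfies (16) and has $s\le\beta k/k'$. Put $E=e^{-\lambda\beta k/k'}$. Maximizing a quadratic in $v$ gives
$$f(S)\le\delta+(1-dE)v-\tfrac{1-d}2Ev^2\le\delta+\frac{(1-dE)^2}{2(1-d)E}.$$
The right side tends to $\rho$ as $\delta\to0$ and $k\to\infty$. Choose $\delta$ and then $c$ small enough, and recall that $f\le2$. Averaging over the random bits and the partition shows that some fixed partition has expected ratio at most $\rho+\epsilon$.

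*The two special cases.* Let $\beta=2-\gamma$ and $d=\gamma/12$. Using $e^{-\beta d/2}\ge1-d$ and $-\ln(1-d)\le d+d^2$, we get
$$\ln(2\rho)\le-2d(1-d)+d+d^2+\frac{\beta d}2=3d^2-\frac{\gamma d}2=-\frac{\gamma^2}{48}.$$
Hence $\rho<1/2-\gamma^2/100$. For $\beta=1$ and $d=1/3$, direct evaluation gives $\rho=0.4565\ldots$ □

Since $\alpha(2-\gamma)\ge1/2-\gamma^2/18$ for $0\le\gamma\le1$, Theorems 2.2 and 3.1 match up to the constant in front of $\gamma^2$. For $\epsilon\le1/100$ and large $k$, the output size needed for the ratio $1/2-\epsilon$ in one round therefore lies between $(2-10\sqrt\epsilon)k$ and $(2-4\sqrt\epsilon)k$.

## 4 CONCLUSIONS

For non-negative submodular functions, doubling the output size recovers the best unconstrained ratio, up to any $\epsilon$, in one distributed round. No smaller factor does so in one round, while a smaller factor suffices on a single machine.

Our constant $\beta_0$ comes from a continuity argument and is close to 2. The exact single-machine threshold remains open, as does the question of whether two rounds already allow a factor below 2. For feasible outputs in one round, a gap remains between $4/9$ and $0.457$.
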